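# The Limits of Dependent Simulation Runs: Monotone Functions of Random Permutations and Random Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far dependence between simulation runs can reduce the worst-case variance of their average. Each run evaluates a monotone $[0,1]$-valued function at a uniform random permutation of $n$ items (with the Bruhat order), or at a uniform random $k$-element subset, $k\le n/2$. Put $d=(\log n)^2$ for permutations and $d=\log k$ for subsets. We show for large $d$ that (a) under an explicit generator, every such function is close to a function of $d^{O(1)}$ random numbers with total influence $O(\sqrt d)$; (b) the number of dependent runs needed to halve the worst-case variance of equally many independent runs is $\exp\{\Theta(\sqrt d\log d)\}$, which is $n^{\Theta(\log\log n)}$ for permutations; and (c) a new antithetic permutation removes a fraction $(\log n)^{-2+o(1)}$ of the worst-case variance. The exponent in (c) is optimal, while reversal and complementation each guarantee only $O(1/n)$.

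## 1 Introduction

Many simulation models evaluate a function of a random ordering or of a randomly chosen set. The variance of the average of $N$ runs can often be lowered by making the runs dependent while keeping the distribution of each one fixed. Ross [16] showed that, for a Schur function of a random permutation, it never hurts to pair the permutation with its reversal or its complement. He deduced that disjoint subsets are at least as good as independent ones for a monotone function of a random subset. Johnson, Leader and Long [9] later proved the underlying correlation inequality for all functions that are monotone in the Bruhat order.

These results give the sign of the improvement. They do not say how large it is, or whether another scheme can guarantee more. In this paper we consider all monotone functions with values in $[0,1]$ and all joint distributions of the runs. We find, to within a constant factor in the exponent, how many runs are needed to reduce the worst-case variance by any fixed factor of at least two.

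For monotone functions of independent variables, worst-case integration has been studied in [1, 15]. The basic tool in high dimension is that a bounded monotone function of $d$ independent variables has total influence $O(\sqrt d)$, and so is close to a sum of interactions of order $O(\sqrt d)$ (Bshouty and Tamon [4]). Applied to the usual way of generating a permutation from $n$ random numbers, this leads to a scheme that needs $\exp\{O(\sqrt n\log n)\}$ runs to halve the variance. We show that the true number is $n^{\Theta(\log\log n)}$. The reason is that, when a permutation is generated by repeated halving, the influence bound holds with $d=(\log n)^2$ in place of $n$, once some unimportant random numbers are set aside. For $k$-element subsets it holds with $d=\log k$.

Our generators are built from known devices: the dyadic construction of Komlós, Major and Tusnády [11] and the wavelet tree [7]. The Gaussian version of the former was used to reduce effective dimension by Caflisch, Morokoff and Owen [5]. That the Bruhat order has about $(\log n)^2$ weakly dependent scales was exploited by Christo and Michelen [6] to estimate the probability that two random permutations are comparable. Other schemes for dependent permutations, aimed at kernel estimators and Shapley values, are given in [12, 13].

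Section 2 states the main theorem. Sections 3 and 4 prove the dimension reduction for subsets and for permutations. Section 5 constructs the sampling schemes, and Section 6 proves the lower bounds.

## 2 Expected Values of Monotone Functions

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

Identify a $k$-element subset of $\{1,\ldots,n\}$ with its indicator word $x$. Call $f$ *increasing* if it does not decrease when a 1 is interchanged with an earlier 0. Equivalently, $f$ is an increasing function of the partial sums $h(t)=x_1+\cdots+x_t$. Up to direction, these are the monotone set functions of [16]. Passing to complements if necessary, we assume $k\le n/2$.

Call a function $f$ of a permutation $\sigma$ *increasing* if it does not decrease when an entry is interchanged with an earlier, larger one. Equivalently [2, Theorem 2.1.5], $f$ is an increasing function of the counts
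$$H_\sigma(a,b)=\#\{i\le a:\sigma(i)\le b\}.$$
This includes the Schur concave functions of [16], which are the decreasing functions of the partial sums of $v_{\sigma(1)},\ldots,v_{\sigma(n)}$ for some $v_1<\cdots<v_n$. Decreasing functions are handled by passing to $1-f$.

A *scheme* is a joint distribution of $N$ permutations, or subsets, $X^1,\ldots,X^N$, each of which is uniformly distributed. Let
$$V(N)=4N\,\inf_{\text{schemes}}\ \sup_f\ \mathrm{Var}\Big(\frac1N\sum_{i=1}^N f(X^i)\Big),$$
where the supremum is over increasing $f$ with values in $[0,1]$. The factor $4N$ makes $V(N)$ a fraction of the variance $1/(4N)$ guaranteed by independent runs. Put
$$d=(\log n)^2\ \text{ for permutations},\qquad d=\log k\ \text{ for subsets}.$$
We assume from now on that $d$ exceeds a sufficiently large absolute constant.

**Theorem 1.** Let $d$ be large, let $N\ge2$, and put $\kappa=\dfrac{\log N}{\sqrt d\,\log d}$.

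(a) If $\kappa\le d^{1/8}$, then $\dfrac c{1+\kappa}\le V(N)\le\dfrac C{1+\kappa}$.

(b) If $\kappa\le1$ and $\log N\ge(\log d)^2$, then $c\kappa^2\le1-V(N)\le C\kappa^2$.

(c) If $\log N\le(\log d)^2$, then $\dfrac c{d\log d}\le1-V(N)\le\dfrac{C(\log d)^2}d$.

Consequently, for fixed $0<\varepsilon\le1/2$ and $d$ large enough, the least $N$ with $V(N)\le\varepsilon$ is
$$n^{\Theta(\varepsilon^{-1}\log\log n)}\ \text{ for permutations},\qquad \exp\{\Theta(\varepsilon^{-1}\sqrt{\log k}\,\log\log k)\}\ \text{ for subsets}.$$
The two bounds in (c) differ by a factor of order $(\log d)^3$, which we have not been able to remove.

A *monotone generator* is a map that turns a vector $\mathbf U=(U_v)$ of independent uniform $(0,1)$ variables into a uniform subset or permutation, in such a way that $h$ or $H$ is increasing in each $U_v$. Write $F(\mathbf U)$ for the resulting value of $f$. For a set $S$ of indices, let $\mathbf U^S$ be $\mathbf U$ with the coordinates in $S$ redrawn independently. With $\Phi$ the standard normal distribution function, let
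$$I(S)=E|F(\mathbf U)-F(\mathbf U^S)|,\qquad I_v=I(\{v\}),\qquad \gamma_v=E[F(\mathbf U)\,\Phi^{-1}(U_v)].$$
The triangle inequality gives $I(S\cup S')\le I(S)+I(S')$. If $0\le f\le1$, Bessel's inequality gives $\sum\gamma_v^2\le1$.

Say that a monotone generator has *essential dimension $d$* if there is a set $A$ of indices such that, for every increasing $f$ with values in $[0,1]$,
$$|A|\lesssim d^{15},\qquad I(A^c)\lesssim d^{-1/8},\qquad \sum_{v\in A}I_v\lesssim\sqrt d\,\gamma+\frac1d,\tag{1}$$
where $\gamma=(\sum_{v\in A}\gamma_v^2)^{1/2}$. The set $A$ may not depend on $f$.

## 3 Random Subsets

Consider words of length $m$ with $k$ ones, where $p=k/m\le1/2$. Split an interval of integers $B=(l,r]$ of length $|B|\ge2$ at the point $z=l+\lfloor|B|/2\rfloor$. Let $T_m$ be the family of intervals of length at least 2 obtained from $(0,m]$ by repeated splitting.

Put $\delta(B)=\min(l,m-r)$. Call $B$ an *end interval* if $\delta(B)=0$. For $K\ge1$, call it *$K$-remote* if $\delta(B)\ge K|B|$. Intervals of the same depth are disjoint and have lengths within a factor 2 of each other, so at most $CK$ of them fail to be $K$-remote.

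Let $Q_B(s,\cdot)$ be the quantile function of the number of ones in $(l,z]$ when $s$ ones are placed at random in $B$. Starting with $h(0)=0$ and $h(m)=k$, generate a uniform word by
$$h(z)=h(l)+Q_B\big(h(r)-h(l),U_B\big),\qquad B\in T_m.\tag{2}$$
Since $Q_B(s+1,u)-Q_B(s,u)$ is 0 or 1, the right side is increasing in each of $h(l)$, $h(r)$ and $U_B$. Thus the generator is monotone.

**Theorem 2.** For large $k$ and any $m\ge 2k$, the generator (2) has essential dimension $\log k$.

The proof requires three lemmas, which hold for all $k$. We use the following facts about a hypergeometric variable $X$ with $s$ draws and mean $\lambda$. Its moment generating function is at most that of the corresponding binomial [8], so
$$Ee^{\theta(X-\lambda)}\le e^{s\theta^2/8},\qquad E\big[1+X;\ |X-\lambda|>\lambda/2\big]\lesssim e^{-c\lambda}.\tag{3}$$
Also, $X$ is distributed as a sum of independent Bernoulli variables [18]. Hence it is unimodal, and its largest point mass is at most $C/\sqrt{\mathrm{Var}X}$.

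**Lemma 1.** Let $X=Q_B(s,U)$, let $X'$ be an independent copy, and let $Z=\Phi^{-1}(U)$. For increasing $g$,
$$\max\{1,\sqrt{\min(s,|B|-s)}\}\;E|g(X)-g(X')|\ \lesssim\ \mathrm{Cov}(g(X),X)\ \lesssim\ \sqrt s\,E[g(X)Z],$$
and $E|g(X)-g(X')|\lesssim E[g(X)Z]$.

**Proof of Lemma 1.** Each quantity is additive over increasing functions, so we may take $g(X)=1\{X>j\}$. Let $\pi=P(X>j)\in(0,1)$. Then $E|g(X)-g(X')|=2\pi(1-\pi)$ and
$$\mathrm{Cov}(g(X),X)=\pi(1-\pi)\big(E[X\mid X>j]-E[X\mid X\le j]\big).$$
The last factor is at least $\max(1,E|X-j|)$. By the bound on point masses this is at least $c\sqrt{\mathrm{Var}X}$, and $\mathrm{Var}X\ge c\min(s,|B|-s)$. This proves the first inequality.

Let $v=\min(\pi,1-\pi)$. Jensen's inequality and (3), applied on whichever of the two events has probability $v$, give $\mathrm{Cov}(g(X),X)\le v\sqrt{(s/2)\log(1/v)}$. On the other hand, $E[g(X)Z]=\Phi'(\Phi^{-1}(v))\ge cv\sqrt{\log(1/v)}$. The other two inequalities follow. QED

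Let $\Lambda_B$ be the tent function that vanishes outside $(l,r)$, equals $(z-l)(r-z)/|B|$ at $z$, and is linear on each side of $z$. Summation by parts gives, for any sequence $x$,
$$\sum_{t=1}^{m-1}\Lambda_B(t)(x_t-x_{t+1})=\sum_{t\in(l,z]}x_t-\frac{z-l}{|B|}\sum_{t\in B}x_t.\tag{4}$$
Write $t^*=\min(t,m-t)$, so that $\Lambda_B(t)\le\min(t^*,|B|)$. For fixed $t$, the intervals with $\Lambda_B(t)>0$ form a chain in which each length is at most $2/3$ of the preceding one. Sums along this chain will be bounded by geometric series.

**Lemma 2.** For $1\le t<m$ and $0<u\le m$,
$$\min(t^*,u)\lesssim\sum_{E\text{ end},\ |E|\ge u}\frac u{|E|}\Lambda_E(t).$$

**Proof of Lemma 2.** Suppose $t\le\lfloor m/2\rfloor$. Let $E=(0,r]$ be the shortest end interval that has length at least $u$ and splitting point at least $t$. Then $\Lambda_E(t)\ge t/3$, and minimality gives $|E|\le6\max(u,t)$. This term alone is therefore at least $\min(t,u)/18$. For larger $t$, argue in the same way from the right end. QED

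Now let $f$ be increasing with values in $[0,1]$, and define
$$\mu(t)=E[f(x)(x_t-x_{t+1})],\qquad \psi(\lambda)=\sum_{t=1}^{m-1}\mu(t)\min(t^*,\lambda/p).$$
Interchanging letters $t$ and $t+1$ shows that $\mu(t)\ge0$, and telescoping gives $\sum_t\mu(t)\le p$. Thus $\psi$ is increasing and $\psi(2\lambda)\le2\psi(\lambda)$.

**Lemma 3.** Let $2\le R\le k$, let $\mathcal D=\{R,2R,4R,\ldots\}\cap[R,k]$, and let $\Psi=\sum_{\lambda\in\mathcal D}\psi(\lambda)/\sqrt\lambda$. Let $S\subset T_m$.

(a) For $\eta>0$, $\ \sum_{B:\,p|B|<\eta}I_B\lesssim\eta$.

(b) $\sum_{B\in S}I_B\lesssim\Psi+R\psi(R)+|S|e^{-cR}$.

(c) If every $B\in S$ is $K$-remote, then $\sum_{B\in S}I_B\lesssim\sqrt{R/K}\,\Psi+|S|e^{-cR}$.

(d) $\sum_{\lambda\in\mathcal D}\psi(\lambda)^2/\lambda\lesssim\sum_{E\text{ end},\ p|E|\ge R}\gamma_E^2+e^{-cR}$.

**Proof of Lemma 3.** Condition on all the random numbers except $U_B$. This fixes the number $s$ of ones in $B$, and makes $f$ an increasing function of $X=Q_B(s,U_B)$. By (4), the expected conditional covariance of $f$ and $X$ is
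$$M_B=\sum_t\mu(t)\Lambda_B(t).$$
The variable $s$ is hypergeometric with mean $p|B|$, and $\min(s,|B|-s)\ge p|B|/2$ outside the event in (3). Hence Lemma 1 gives
$$I_B\lesssim M_B,\qquad I_B\lesssim\frac{M_B}{\sqrt{p|B|}}+e^{-cp|B|},\qquad M_B\lesssim\sqrt{p|B|}\,\big(\gamma_B+e^{-cp|B|}\big).\tag{5}$$
Part (a) follows from the first of these, because $\sum_{p|B|<\eta}\Lambda_B(t)\lesssim\eta/p$ and $\sum\mu(t)\le p$.

For (b) and (c), use the first bound in (5) when $p|B|<R$ and the second otherwise. This gives
$$\sum_{B\in S}I_B\lesssim\sum_t\mu(t)\sum_{B\in S}w_B\Lambda_B(t)+|S|e^{-cR},$$
where $w_B=1$ if $p|B|<R$ and $w_B=(p|B|)^{-1/2}$ otherwise.

Fix $t$. For each $\lambda\in\mathcal D$, the chain has $O(1)$ intervals with $\lambda\le p|B|<2\lambda$, and each contributes at most $2\min(t^*,\lambda/p)/\sqrt\lambda$ to the inner sum. It has $O(R)$ intervals with $e^{-R}\le p|B|<R$, and each contributes at most $\min(t^*,R/p)$. The shorter intervals contribute $O(e^{-R}/p)$. This proves (b).

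In (c), only intervals with $|B|\le t^*/K$ contribute. Suppose $pt^*\ge R$. Since $w_B\le\sqrt{R/(p|B|)}$,
$$\sum_{B\in S}w_B\Lambda_B(t)\lesssim\sqrt{\frac{Rt^*}{pK}}\lesssim\sqrt{\frac RK}\ \frac{\min(t^*,\lambda/p)}{\sqrt\lambda}$$
for the $\lambda\in\mathcal D$ with $\lambda\le pt^*<2\lambda$. If $pt^*<R$, the inner sum is $O(t^*/K)$, and the final bound holds with $\lambda=R$. This proves (c).

Finally, Lemma 2 with $u=\lambda/p$ and the last bound in (5) give
$$\frac{\psi(\lambda)}{\sqrt\lambda}\lesssim\sum_{E\text{ end},\ p|E|\ge\lambda}\sqrt{\frac\lambda{p|E|}}\,\big(\gamma_E+e^{-cp|E|}\big).$$
The coefficients $\sqrt{\lambda/(p|E|)}$ have bounded sums over $E$ and over $\lambda\in\mathcal D$. Squaring and using the Cauchy–Schwarz inequality gives (d). QED

**Proof of Theorem 2.** Let $d=\log k$ and $K=d^4$. The intervals with $p|B|\ge1/K$ occupy $O(d)$ depths, and there are $O(kKd)$ of them. Let $A$ consist of those that are not $K$-remote, so that $|A|\lesssim d^5$.

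The intervals with $p|B|<1/K$ have total influence $O(1/K)$ by Lemma 3(a). For the other intervals outside $A$, take $R=C_0d$ with $C_0$ a large constant. Part (d) gives $\Psi\lesssim\sqrt d$, so part (c) bounds their total influence by $C/d$. Hence $I(A^c)\lesssim1/d$.

Now take $R=d^{1/3}$. Parts (b) and (d) give
$$\sum_{B\in A}I_B\lesssim(\sqrt d+R^{3/2})(\gamma+e^{-cR})+d^5e^{-cR}\lesssim\sqrt d\,\gamma+1/d.$$
QED

## 4 Random Permutations

For an interval of values $J=(l,r]\in T_n$, split at $z$, read from left to right the entries of $\sigma$ that lie in $J$. Write 1 for each entry that is at most $z$ and 0 for each of the others. This gives a word $w_J$ of length $|J|$, whose proportion of ones lies in $[1/3,1/2]$.

Permutations are in one-to-one correspondence with families of such words. We can therefore generate a uniform permutation by generating the words independently by (2), using random numbers $U_{J,B}$, $B\in T_{|J|}$. If $h_J$ denotes the partial sums of $w_J$, then
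$$H(a,z)=H(a,l)+h_J\big(H(a,r)-H(a,l)\big).$$
The increments of $h_J$ are 0 or 1, so the right side is increasing in $H(a,l)$, $H(a,r)$ and $h_J$. Hence the generator is monotone, and an increasing $f$ is an increasing function of each word.

**Theorem 3.** For large $n$, this generator has essential dimension $(\log n)^2$.

Let $L=\log n$, and let $f$ be increasing with values in $[0,1]$. We treat long and short intervals of values separately. For long intervals, we use monotonicity once in the positions and a second time in the values.

**Lemma 4.** Let $R\ge2$, and let $S$ be a set of pairs $(J,B)$ with $|J|\ge8R$. Let $\gamma_*^2$ be the sum of $\gamma_{J,B}^2$ over all pairs of end intervals, and put $\bar\gamma=\gamma_*+Le^{-cR}$.

(a) $\sum_{v\in S}I_v\lesssim(L+R^{3/2}\sqrt L)\,\bar\gamma+|S|e^{-cR}$.

(b) If every $J$ occurring in $S$ is $K$-remote, then $\sum_{v\in S}I_v\lesssim R^{3/2}K^{-1/2}L\,\bar\gamma+|S|e^{-cR}$.

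**Proof of Lemma 4.** Let $a$ range over the numbers $1,2,4,\ldots$ not exceeding $n/4$, and put $\lambda_{aJ}=a|J|/n$. Let $x^a_y$ equal $1$ if the value $y$ is in one of the first $a$ positions, $-1$ if it is in one of the last $a$, and $0$ otherwise. Define
$$\nu_a(y)=E[f\cdot(x^a_y-x^a_{y+1})],\qquad\Theta_a(J)=\sum_y\nu_a(y)\Lambda_J(y).$$
Interchanging the values $y$ and $y+1$ shows that $\nu_a(y)\ge0$.

We first compare $\Theta_a(J)$ with the quantities of Section 3. Let $m=|J|$. Let $\mu_J$ and $\psi_J$ be $\mu$ and $\psi$ for $f$ as a function of $w_J$, given all the other words. Let $s$ and $s'$ count the values of $J$ in the first $a$ and the last $a$ positions. They are determined by the other words, and are hypergeometric with mean $\lambda_{aJ}\le m/4$. By (4),
$$\sum_y\Lambda_J(y)(x^a_y-x^a_{y+1})=[h_J(s)-ps]+[h_J(m-s')-p(m-s')].$$
With $G(s,t)=\min(s,t)-st/m$, another summation by parts gives
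$$\Theta_a(J)=E\sum_t\mu_J(t)\,[G(s,t)+G(m-s',t)].$$
The bracket lies between $0$ and $2\min(t^*,\max(s,s'))$. It is at least $\frac12\min(t^*,s,s')$ when $s,s'\le m/2$.

Let $\Omega_J$ be the event that $s$ and $s'$ are within $\lambda_{aJ}/2$ of their mean for every $a$ with $\lambda_{aJ}\ge R$. By (3), $P(\Omega_J^c)\lesssim e^{-cR}$, and for $\lambda_{aJ}\ge R$,
$$E[\psi_J(\lambda_{aJ});\,\Omega_J]\ \lesssim\ \Theta_a(J)\ \lesssim\ E\psi_J(\lambda_{aJ})+e^{-c\lambda_{aJ}}.\tag{6}$$

Apply Lemma 3(b) conditionally to each word. On $\Omega_J^c$, bound each influence by 1. Since $|J|\ge8R$, each point of $\mathcal D$ is within a factor 4 of some $\lambda_{aJ}\ge R$. The first inequality in (6) therefore gives
$$\sum_{v\in S}I_v\lesssim\sum_a\sum_{J:\,\lambda_{aJ}\ge R}\omega(\lambda_{aJ})\Theta_a(J)+|S|e^{-cR},\qquad\omega(\lambda)=\lambda^{-1/2}+R^{7/4}\lambda^{-3/4},\tag{7}$$
where $J$ ranges over the intervals occurring in $S$. The second term of $\omega$ accounts for $R\psi(R)$.

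For an end interval $E$, the expectation of $\psi_E$ is the function $\psi$ belonging to the increasing function $w\mapsto E[f\mid w_E=w]$. Let $\sum'$ denote summation over the pairs $(a,E)$ with $E$ an end interval and $\lambda_{aE}\ge R$. There are $O(L)$ end intervals, so Lemma 3(d) and the second inequality in (6) give
$${\sum}'\,\Theta_a(E)^2/\lambda_{aE}\lesssim\bar\gamma^2.\tag{8}$$

It remains to replace the intervals $J$ in (7) by end intervals. By Lemma 2,
$$\Lambda_J(y)\lesssim\sum_{E\text{ end},\ |E|\ge|J|}\frac{\lambda_{aJ}}{\lambda_{aE}}\Lambda_E(y).$$
The quantity $\lambda\omega(\lambda)$ grows geometrically along a chain. Hence, for fixed $a$ and $y$,
$$\sum_{J:\,\lambda_{aJ}\ge R}\omega(\lambda_{aJ})\Lambda_J(y)\lesssim\sum_{E\text{ end},\ \lambda_{aE}\ge R}\omega(\lambda_{aE})\Lambda_E(y).$$
Multiply by $\nu_a(y)\ge0$ and sum. This bounds the double sum in (7) by $C\sum'\omega(\lambda_{aE})\Theta_a(E)$. Since $\sum'\lambda_{aE}\,\omega(\lambda_{aE})^2\lesssim L^2+R^3L$, part (a) follows from (8) and the Cauchy–Schwarz inequality.

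For (b), note that $\omega(\lambda)\le2R^{3/2}\lambda^{-1/2}$ when $\lambda\ge R$. A $K$-remote $J$ with $\Lambda_J(y)>0$ has $|J|\le y^*/K$, where $y^*=\min(y,n-y)$. Summing over such $J$ with $\lambda_{aJ}\ge R$, and then using Lemma 2 with $u=y^*$, we get
$$\sum_J\frac{\Lambda_J(y)}{\sqrt{\lambda_{aJ}}}\lesssim\sqrt{\frac{ny^*}{aK}}\lesssim\frac1{\sqrt K}\sum_{E\text{ end},\ |E|\ge y^*}\frac{\Lambda_E(y)}{\sqrt{\lambda_{aE}}}.$$
If the left side is nonzero, every $E$ on the right has $\lambda_{aE}\ge R$. So the double sum in (7) is at most $CR^{3/2}K^{-1/2}\sum'\Theta_a(E)/\sqrt{\lambda_{aE}}$. This sum has $O(L^2)$ terms, and (b) follows from (8). QED

Let $M_0=\lceil L^{3/2}\rceil$. Call $J\in T_n$ *thin* if $\delta(J)\ge\max(M_0,|J|^3)$. We bound the influence of the thin intervals as a group.

**Lemma 5.** If $S$ is the set of pairs $(J,B)$ with $J$ thin, then $I(S)\lesssim L^{-1/4}$.

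**Proof of Lemma 5.** Subintervals of thin intervals are thin. Fix $M=2^iM_0\le n/2$, and consider the maximal thin intervals with $M\le\delta(J)<2M$. Their lengths are at most $t=\lfloor(2M)^{1/3}\rfloor$. Let $\tau$ be obtained from $\sigma$ by redrawing the words of these intervals and of their subintervals. This only permutes the values within each such $J$. It suffices to show that
$$E|f(\sigma)-f(\tau)|\lesssim t/\sqrt M,\tag{9}$$
since the sum over $M$ is then $O(M_0^{-1/6})$. We do so by constructing a nearly uniform permutation that dominates both $\sigma$ and $\tau$.

Let $x_y$ indicate that the value $y$ is in one of the first $a_0=\lfloor n/2\rfloor$ positions, and let $h$ be the partial sums of $x$. The permutation $\sigma$ is determined by three independent uniform objects: the word $x$, the relative order of the first $a_0$ entries, and the relative order of the others. Choose at random $t$ zeros among the first $M$ letters of $x$ and $t$ ones among the last $M$, and interchange them. Keeping both relative orders, we obtain a permutation $\sigma^+$. Leave $\sigma^+$ undefined if the choice is impossible.

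Condition on the middle $n-2M$ letters of $x$. The number $X$ of ones among the first $M$ letters is then hypergeometric. By (3), its variance is at least $cM$, except on an event of probability $O(e^{-cM})$. The interchange replaces $X$ by $X+t$, and leaves the word uniform given this count. By unimodality, outside the exceptional event,
$$\sum_j|P(X=j)-P(X+t=j)|\le2t\max_jP(X=j)\lesssim t/\sqrt M.$$
Hence the law of $\sigma^+$, with "undefined" as a possible outcome, is within $Ct/\sqrt M$ of uniform in total variation.

For $a\le a_0$, the count $H(a,b)$ is the number of $i\le a$ whose rank among the first $a_0$ entries is at most $h(b)$. For $a>a_0$, the count $b-H(a,b)$ is the number of $i>a$ whose rank among the other entries is at most $b-h(b)$. The interchange does not lower $h$, so $H_{\sigma^+}\ge H_\sigma$.

Next, $H_\tau(a,b)=H_\sigma(a,b)$ unless $l<b<r$ for one of our intervals $(l,r]$. For such $b$ the interchange raises $h(b)$ by exactly $t$. Since $r-l\le t$, we have $h(b)+t\ge h(r)$ and $b-h(b)-t\le l-h(l)$. Therefore
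$$H_{\sigma^+}(a,b)\ge H_\sigma(a,r)=H_\tau(a,r)\ge H_\tau(a,b)\qquad(a\le a_0),$$
$$b-H_{\sigma^+}(a,b)\le l-H_\sigma(a,l)=l-H_\tau(a,l)\le b-H_\tau(a,b)\qquad(a>a_0).$$
So $f(\sigma^+)\ge\max(f(\sigma),f(\tau))$ whenever $\sigma^+$ is defined. Since
$$E|f(\sigma)-f(\tau)|=2E\max(f(\sigma),f(\tau))-2Ef(\sigma),$$
this proves (9). QED

**Proof of Theorem 3.** Let $K=L^7$. Let $A$ be the set of pairs $(J,B)$ such that $J$ is neither thin nor $K$-remote and $B$ is not $K^3$-remote. Then $|A|\lesssim KL\cdot K^3L=d^{15}$. All pairs of end intervals lie in $A$, so $\gamma_*\le\gamma$.

To bound $I(A^c)$, take $R=C_0L$ with $C_0$ so large that the factors $e^{-cR}$ in Lemmas 3 and 4 are at most $n^{-3}$. There are at most $n^2$ pairs in all. Those outside $A$ are of three kinds.

* The pairs with $J$ thin contribute $O(L^{-1/4})$, by Lemma 5.
* If $J$ is $K$-remote but not thin, then $|J|^3>\delta(J)\ge K|J|$, so $|J|>\sqrt K\ge8R$. By Lemma 4(b), these pairs contribute $O(L^{5/2}K^{-1/2})=O(1/L)$.
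* In the remaining pairs, $J$ is one of $O(KL)$ intervals and $B$ is $K^3$-remote, so $|J|\ge K^3$. By Lemma 3(c) and (d), applied conditionally, each $J$ contributes $O(LK^{-3/2})$. The total is $O(L^{-3/2})$.

Thus $I(A^c)\lesssim L^{-1/4}=d^{-1/8}$.

For the pairs in $A$, take $R=L^{1/3}$. By Lemma 4(a), those with $|J|\ge8R$ have total influence $O(L\gamma+1/d)$. If $|J|<8R$ and $J$ is not thin, then $\delta(J)<M_0$, so there are $O(M_0\log R)=O(L^2)$ such pairs. Lemma 1 gives $I_v\lesssim\gamma_v$, and so their total influence is $O(L\gamma)$ by the Cauchy–Schwarz inequality. QED

## 5 Antithetic Pairs and Orthogonal Arrays

We now use the generators of Sections 3 and 4 to construct schemes. The first uses two runs.

**Theorem 4.** If $f$ is increasing, then $\mathrm{Cov}(F(\mathbf U),F(\mathbf 1-\mathbf U))\le0$. If in addition $d$ is large, $0\le f\le1$, and $\mathrm{Var}f\ge C_1d^{-1/8}$ for a suitable absolute constant $C_1$, then
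$$\mathrm{Cov}(F(\mathbf U),F(\mathbf 1-\mathbf U))\le-\frac{c\,(\mathrm{Var}f)^2}{d\log d}.$$

**Proof of Theorem 4.** The first statement is the classical antithetic inequality, since $F$ is increasing. For the second, (1) gives $\mathrm{Var}f\le I(A)+I(A^c)\lesssim\sqrt d\,\gamma+d^{-1/8}$. Hence $\gamma^2\ge c(\mathrm{Var}f)^2/d$.

Keller, Mossel and Sen [10, Theorem 2.1] proved the following Gaussian form of an inequality of Talagrand [17]. If $g_1,g_2$ are increasing $C^1$ functions of a standard normal vector $\mathbf Z$, with values in $[-1,1]$, then
$$\mathrm{Cov}(g_1,g_2)\ge\frac{cW}{\log(e/W)},\qquad W=\sum_vE[g_1Z_v]\,E[g_2Z_v].$$
Smoothing by the Ornstein–Uhlenbeck semigroup removes the differentiability assumption. Take $Z_v=\Phi^{-1}(U_v)$, $g_1=F(\mathbf U)$ and $g_2=-F(\mathbf 1-\mathbf U)$. Then $W=\sum_v\gamma_v^2\ge\gamma^2$, and the result follows. QED

**Remarks:**

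(a) When $n$ is a power of 2, the antithetic permutation has a simple description: complement every letter of every word $w_J$.

(b) Neither antithetic permutation of [16] has a comparable guarantee. Let $n$ be even. The indicator that $\sigma(1)\le n/2$ has correlation $-1/(n-1)$ with its value at the reversed permutation. The indicator that $n$ lies in the second half has correlation $-1/(n-1)$ with its value at the complement $n+1-\sigma$.

**Example 1.** As in [16], let $n$ jobs be processed in random order on one machine, each earning a reward given by a common decreasing function of its completion time. Number the jobs by increasing processing time. The indicator that the total reward reaches a given target is then an increasing function. If this event has probability between $0.1$ and $0.9$ and $n$ is large, the two runs of Theorem 4 have correlation at most $-c/((\log n)^2\log\log n)$, whatever the processing times and the reward function.

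For large $N$ we use randomized orthogonal arrays, as in Owen [14].

**Proof of the upper bounds on $V(N)$ in Theorem 1.** First use $\lfloor N/2\rfloor$ independent antithetic pairs, with one further run if $N$ is odd. Considering separately $\mathrm{Var}f\le1/8$ and $\mathrm{Var}f>1/8$, we get $V(N)\le1-c/(d\log d)$ from Theorem 4. This settles (c), and (a) for $\kappa\le1$.

Now let $\log N\ge(\log d)^2$ and $\kappa\le d^{1/8}$. Choose a prime $q\in[d^{20},2d^{20}]$ and put $t=\lfloor\log N/\log q\rfloor-1$. Then $c\kappa\sqrt d\le t\le d^{5/8}$. For $v\in A$, fix distinct points $y_v\in\mathbb F_q$, and choose independent uniform $\alpha_v\in\mathbb F_q\setminus\{0\}$ and $\beta_v\in\mathbb F_q$.

A *block* has $q^t$ runs, one for each polynomial $P$ over $\mathbb F_q$ of degree less than $t$. In the run for $P$, set the digit $Y_v=\lfloor qU_v\rfloor$ equal to $\alpha_vP(y_v)+\beta_v$ for $v\in A$. Draw the fractional parts of these $qU_v$, and all $U_v$ outside $A$, independently for each run. Each run then has the correct distribution.

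Let $\bar F=E[F\mid Y]$. Expand $\bar F$ in the characters of $\mathbb F_q^A$, with coefficients $\hat F(\xi)$, and let $|\xi|$ be the number of nonzero coordinates of $\xi$. Put
$$W=\sum_{1\le|\xi|\le t}|\hat F(\xi)|^2.$$
The block averages of distinct characters are orthogonal, because of the shifts $\beta_v$. The average of the character $\xi$ has modulus 1 if $\sum_v\alpha_v\xi_vy_v^i=0$ for all $0\le i<t$, and it vanishes otherwise. Since Vandermonde matrices are nonsingular, these equations are impossible for $1\le|\xi|\le t$. For $|\xi|>t$ they determine $t$ of the $\alpha_v$ from the others, and so have probability at most $(q-1)^{-t}$. The runs are independent given the digits, so
$$q^t\,\mathrm{Var}(\text{block average})\le\Big(\frac q{q-1}\Big)^t(\mathrm{Var}f-W).$$
Use $\lfloor N/q^t\rfloor$ independent blocks. Make the remaining runs, of which there are at most $N/q$, independent. The overall average then satisfies
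$$N\,\mathrm{Var}(\text{average})\le\mathrm{Var}f-W+O(d^{-10}).\tag{10}$$

We next bound $\mathrm{Var}f-W$. Because $F$ is monotone, redrawing one $U_v$ while keeping its digit changes $F$ by at most $1/q$ in mean absolute value. Hence $E(F-\bar F)^2\le I(A^c)+|A|/q$. Also $\sum_{\xi:\,\xi_v\ne0}|\hat F(\xi)|^2\le I_v$ by Jensen's inequality, so
$$\sum_{|\xi|>t}|\hat F(\xi)|^2\le\frac1t\sum_{v\in A}I_v.$$
Finally, let $Z_v=\Phi^{-1}(U_v)$ and $\bar Z_v=E[Z_v\mid Y_v]$. Then $E|Z_v-\bar Z_v|\lesssim q^{-1/2}$, and Bessel's inequality gives $\sum_{v\in A}(E[F\bar Z_v])^2\le W$. Thus $\gamma\le\sqrt W+C\sqrt{|A|/q}$. Combining these bounds with (1),
$$\mathrm{Var}f-W\lesssim\frac{\sqrt W}\kappa+d^{-1/8}.\tag{11}$$

Since $W\le1$, (10) and (11) give (a) for $\kappa\ge1$. For (b), either $\mathrm{Var}f-W\le1/8$, or (11) forces $W\ge c\kappa^2$. Since $1/d\le\kappa^2\le1$, in both cases the right side of (10) is at most $1/4-c\kappa^2$. QED

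## 6 Lower Bounds for All Schemes

To show that no scheme does much better, we first find of order $d$ increasing events that concentrate as independent events do.

**Lemma 6.** There are $D$ increasing indicator functions $X_1,\ldots,X_D$ of the random permutation or subset, with $cd\le D\le Cd$, and numbers $\beta_s\in[c,1-c]$, such that whenever $|e_s|\le1$ and $u>0$,
$$P\Big(\Big|\sum_se_s(X_s-\beta_s)\Big|\ge u\Big)\lesssim e^{-cu^2/D}.$$

**Proof of Lemma 6.** For subsets, let $a_0=0$ and $a_s=2^s\lceil1/p\rceil$ for $1\le s\le D=\lfloor\frac12\log_2k\rfloor$, where $p=k/n$. Let $Y_s$ be the number of ones in $(a_{s-1},a_s]$. Compare the law of these counts with their law when the letters are independent Bernoulli$(p)$ variables. Since $a_D\le n/2$, the likelihood ratio is at most
$$\frac{\max_jP(\mathrm{Bin}(n-a_D,p)=j)}{P(\mathrm{Bin}(n,p)=k)}\le C.$$

For permutations, let $a_0=0$ and $a_i=2^i\lceil\sqrt n\rceil$ for $1\le i\le\ell=\lfloor\frac14\log_2n\rfloor$, and let $D=\ell^2$. For $s=(i,j)$, let $Y_s$ count the positions in $(a_{i-1},a_i]$ whose values lie in $(a_{j-1},a_j]$. Put $r_i=a_i-a_{i-1}$, and add a class with index 0 holding the remaining $r_0=n-a_\ell$ positions or values.

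The full table is distributed as a table of independent Poisson variables with means $r_ir_j/n$, conditioned to have row and column sums $r_0,\ldots,r_\ell$. The conditioning event has probability $\prod_{i\ge0}\varphi(r_i)^2/\varphi(n)$, where
$$\varphi(\lambda)=(2\pi\lambda)^{-1/2}(1+O(1/\lambda))$$
is the largest point mass of a Poisson variable with mean $\lambda$. The $Y_s$ and the margins determine row 0 and column 0. So the likelihood ratio of $(Y_s)$ with respect to independent Poisson counts is at most
$$\frac{\varphi(r_0^2/n)\varphi(n)}{\varphi(r_0)^2}\prod_{i=1}^\ell\frac{\varphi(r_ir_0/n)^2}{\varphi(r_i)^2}\lesssim\Big(\frac n{r_0}\Big)^\ell\le C.$$

In both cases it is therefore enough to prove the inequality when the $Y_s$ are independent. Their means $\lambda_s$ and their variances are of order $2^s$ for subsets and $2^{i+j}$ for permutations. Order the indices coordinatewise, and let
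$$X_s=1\Big\{\sum_{s'\le s}(Y_{s'}-\lambda_{s'})\ge0\Big\}.$$
This is an increasing function of $h(a_s)$ or of $H(a_i,a_j)$. Let $\beta_s$ be its mean under independence. The standardized sums have bounded fourth moments, so $c\le\beta_s\le1-c$.

Reveal the counts in an order that extends the coordinatewise order. When $Y_s$ is revealed, each $Y_{s'}$ with $s'>s$ is still unknown. A unit change in $Y_s$ therefore changes the conditional mean of $X_{s'}$ by at most $C/\sqrt{\lambda_{s'}}$. Since $\sum_{s'>s}\lambda_{s'}^{-1/2}\lesssim\lambda_s^{-1/2}$, the martingale difference of $\sum e_sX_s$ at this step is at most $C(1+|Y_s-\lambda_s|/\sqrt{\lambda_s})$ in absolute value. This bound is independent of the past and has bounded exponential moments. Hence
$$E\exp\Big\{\theta\sum e_s(X_s-\beta_s)\Big\}\le e^{C\theta^2D}\qquad\text{for }|\theta|\le c.$$
Chernoff's bound proves the lemma for $u\le D$, and larger deviations are impossible. QED

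The hard functions are random disjunctions of conjunctions of these events, a construction used by Talagrand [17] and by Blum, Burch and Langford [3]. Their analysis, by splitting a kernel into a positive semidefinite part and a nonnegative part, is in the spirit of Delsarte's linear programming bound.

**Proof of the lower bounds on $V(N)$ in Theorem 1.** In all three cases $\kappa\le d^{1/8}$. Fix a scheme. Let $X^1,\ldots,X^N$ now denote the vectors in $\{0,1\}^D$ that Lemma 6 assigns to its runs, and let $X,X'$ be independent copies of $X^1$. For a kernel $\Gamma$, put
$$\Delta(\Gamma)=\frac1{N^2}\sum_{i,j}E\Gamma(X^i,X^j)-E\Gamma(X,X').$$
If $\Gamma(x,y)=g(x)g(y)$, this is the variance of the average of the $g(X^i)$. Hence $\Delta(\Gamma)\ge0$ for every positive semidefinite $\Gamma$.

Fix a positive integer $w$ and a number $\theta>0$. Draw a list containing a Poisson$(\theta)$ number of independent uniform $w$-tuples of indices. Say that $x$ satisfies a tuple if $x_s=1$ for all its entries $s$. Let $f(x)$ indicate that $x$ satisfies some tuple on the list. This gives an increasing function of the permutation or subset.

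The number of tuples satisfied by $x$ is Poisson with mean $\theta\alpha(x)^w$, where $\alpha(x)=\sum x_s/D$. Call its probabilities $\pi_j(x)$. The variance of the estimator, averaged over the list, is $\Delta(\Gamma)$ for
$$\Gamma(x,y)=P(f(x)=f(y)=0)=\pi_0(x)\pi_0(y)\,e^{\theta(\langle x,y\rangle/D)^w}=\sum_{j\ge0}g_j(x)g_j(y)\,u(x,y)^{jw}.$$
Here $g_j=\sqrt{\pi_0\pi_j}$, and $u(x,y)\ge0$ is the cosine of the angle between $x$ and $y$. We assign to $x=0$ the direction of $\beta=(\beta_s)$. Note that $\sum_jg_j(x)g_j(y)\le1$.

Write the unit vector in the direction of $x$ as $b_x\beta/\|\beta\|+\sqrt{1-b_x^2}\,\zeta_x$, where $\zeta_x$ is a unit vector orthogonal to $\beta$. With $\rho=\langle\zeta_x,\zeta_y\rangle$,
$$u(x,y)=b_xb_y+\rho\sqrt{(1-b_x^2)(1-b_y^2)}.$$
Let $\tau$ be the least even integer that is at least $8(2+\log N/\log d)$. Expand each $u^{jw}$ in powers of $\rho$, and write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ collects the powers below $\tau$. Products of positive semidefinite kernels are positive semidefinite, so $\Gamma_0$ is positive semidefinite.

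Because $\tau$ is even and both $u$ and $b_xb_y$ are nonnegative, the Lagrange form of the Taylor remainder shows that $\Gamma_1\ge0$. Because $b_xb_y+\sqrt{(1-b_x^2)(1-b_y^2)}\le1$, we also have $\Gamma_1\le\rho^\tau$. Keeping only the diagonal terms of $\Gamma_1$ in the double sum,
$$\Delta(\Gamma)\ge\Delta(\Gamma_1)\ge\frac1NE\Gamma_1(X,X)-E\rho(X,X')^\tau.\tag{12}$$
On the diagonal $\rho=1$, and so
$$\Gamma_1(x,x)=\sum_{j\ge1}\pi_0\pi_j\,P\big(\mathrm{Bin}(jw,1-b_x^2)\ge\tau\big)\ge\pi_0(1-\pi_0)\,P\big(\mathrm{Bin}(w,1-b_x^2)\ge\tau\big).\tag{13}$$

By Lemma 6, except with probability $O(e^{-cD})$, the quantities $\|X\|^2=\sum X_s$ and $\langle X,\beta\rangle$ are within a small fixed multiple of $D$ of $\sum\beta_s$ and $\sum\beta_s^2$. Since $\sum\beta_s^2/\sum\beta_s\le1-c$, we then have $\|X\|^2\ge cD$ and $1-b_X^2\ge c$.

When this holds for both $X$ and $X'$, the coordinates of $\zeta_X$ are $O(D^{-1/2})$ and $|\rho|\lesssim D^{-1/2}|\langle\zeta_X,X'-\beta\rangle|$. Apply Lemma 6 to $X'$, given $X$. Since $\tau\lesssim d^{5/8}$, we obtain
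$$E\rho^\tau\le(C\tau/D)^{\tau/2}+Ce^{-cD}\le d^{-\tau/8}\le\frac1{Nd^2}.$$
Now let $w\ge C_2(\tau+\log d)$ with $C_2$ large. The last binomial probability in (13) is then at least $1-d^{-2}$ whenever $1-b_x^2\ge c$. Some list gives at least the average variance, and the scheme was arbitrary. Hence (12) and (13) yield
$$V(N)\ge4E[\pi_0(X)(1-\pi_0(X))]-C/d^2.\tag{14}$$

It remains to choose the parameters. Write $\theta=\alpha_0^{-w}\log2$, so that $\pi_0=2^{-(\alpha/\alpha_0)^w}$. Let $\bar\alpha=\sum\beta_s/D\ge c$. Lemma 6 gives $E(\alpha(X)-\bar\alpha)^2\lesssim1/d$.

For (b) and (c), take $w=\lceil C_2(\tau+\log d)\rceil$ and $\alpha_0=\bar\alpha$. As a function of $\alpha$, $\pi_0$ has Lipschitz constant $O(w)$ and equals $1/2$ at $\bar\alpha$. Since $4\pi_0(1-\pi_0)=1-4(\pi_0-\frac12)^2$, (14) gives
$$1-V(N)\lesssim\frac{w^2}d\lesssim\kappa^2+\frac{(\log d)^2}d.$$
The first term dominates in (b) and the second in (c).

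For (a), take $w=\lceil C_3(1+\kappa)\sqrt d\rceil$ with $C_3$ large. With probability at least $1/2$, $\alpha(X)$ is within $C/\sqrt d$ of $\bar\alpha$. So some interval of length $1/w$ in this range contains $\alpha(X)$ with probability at least $c\sqrt d/w$. Let $\alpha_0$ be its midpoint. On that interval $\pi_0(1-\pi_0)\ge c$, and (14) gives $V(N)\ge c/(1+\kappa)$. QED
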